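\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title[A short proof of the quaternion semicircular law]{A short proof of the semicircular law for random quaternion matrices under Lindeberg's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin, Bai and Hu proved the almost sure semicircular law for quaternion self-dual Hermitian matrices whose entries are independent and centered, have unit variance off the diagonal and bounded variance on it, and satisfy Lindeberg's condition. We give a short proof under the same hypotheses. It consists of one linear inequality: far from the real axis, the mean distance from the diagonal blocks of the resolvent to their expected limit is at most a quarter of itself, plus an error that tends to zero. The proof uses no truncation of the matrix, no structure lemma for quaternion resolvents, no approximate equation for the Stieltjes transform and no Gaussian comparison.
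\end{abstract}

\maketitle

\section{Introduction and main results}

For an $N\times N$ Hermitian matrix $H$, let $F^H(x)$ be the proportion of its eigenvalues that do not exceed $x$. The function $F^H$ is the empirical spectral distribution (ESD) of $H$. Wigner \cite{Wigner} found that the ESD of a large symmetric matrix with independent, suitably normalized entries is close to the semicircular law $F$, which has density
\[
f(x)=\frac1{2\pi}\sqrt{4-x^2},\qquad |x|\le 2 .
\]
Pastur \cite{Pastur} showed that a condition of Lindeberg type can replace all assumptions on higher moments. Accounts of the real and complex cases are given in \cite{BS,Chin,FK}.

Yin, Bai and Hu \cite{YBH} obtained the corresponding theorem for quaternion entries. They first truncate, center and rescale the entries. They then derive an approximate quadratic equation for the mean Stieltjes transform. This requires certain $2\times2$ blocks to be scalar, which they deduce from an induction on a class of structured matrices. Our purpose is to prove their theorem without any of these steps.

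We need little notation. Throughout, $\|A\|$ is the operator norm of a matrix and $\|A\|_2=(\tr AA^*)^{1/2}$. A quaternion with real coordinates $a,b,c,d$ is identified with the matrix
\[
x=\begin{pmatrix}a+bi&c+di\\-c+di&a-bi\end{pmatrix}.
\]
Its conjugate is then $x^*$, its norm $\sqrt{a^2+b^2+c^2+d^2}$ is $\|x\|$, and
\begin{equation}\label{eq:quat}
xx^*=\|x\|^2I_2 .
\end{equation}

\begin{remark}
An $n\times n$ quaternion matrix $(x_{jk})$ is self-dual Hermitian if $x_{kj}=x_{jk}^*$ for all $j,k$. The identification above turns it into a complex Hermitian matrix of order $2n$, in which each of its $n$ eigenvalues appears twice (see \cite{Zhang}). The two matrices have the same ESD, and we always work with the complex one.
\end{remark}

The result to be proved is the main theorem of \cite{YBH}.

\begin{theorem}\label{th1}
For each $n$, let $X_n=(x_{jk})$ be an $n\times n$ quaternion self-dual Hermitian matrix whose entries $x_{jk}=x_{jk}^{(n)}$, $j\le k$, are independent. Assume the following.
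\begin{itemize}
\item[(i)] $\E x_{jk}=0$ for $j\le k$.
\item[(ii)] $\E\|x_{jk}\|^2=1$ for $j<k$, and $\E\|x_{jj}\|^2<M$ for a constant $M$.
\item[(iii)] For every $\eta>0$, as $n\to\infty$,
\[
L_n(\eta):=\frac1{n^2}\sum_{j,k}\E\|x_{jk}\|^2\,\mathbf 1\big(\|x_{jk}\|\ge\eta\sqrt n\big)\longrightarrow0 .
\]
\end{itemize}
Then, with probability one, the ESD of $W_n=X_n/\sqrt n$ converges weakly to the semicircular law.
\end{theorem}

The four coordinates of an entry may be dependent, and so may the matrices $X_n$ for different $n$.

\begin{remark}[The idea]
Let $s$ be the Stieltjes transform of $F$. The Schur complement formula expresses a diagonal block of the resolvent through a quadratic form $q^*Rq$, where $q$ is a block column of $W_n$ and $R$ is the resolvent of a minor. The usual next move is to compare this form with the normalized trace of $R$. We write instead
\[
q^*Rq-sI_2=q^*(R-sI)q+s\,(q^*q-I_2).
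\]
The off-diagonal blocks of $R$ contribute little, by orthogonality. For the diagonal blocks of $R-sI$, the triangle inequality gives back the quantity that we set out to estimate, and for $\Im z\ge2$ it comes with a factor at most $1/4$. Noncommutativity is harmless, since this part is estimated in norm. Condition (iii) serves only to show that the scalar matrix $q^*q$ is close to $I_2$.
\end{remark}

\begin{remark}[Other proofs]
Each of the other routes known to us has a stage that is absent here. The usual resolvent proofs \cite{BS,FK,KKP,YBH} establish an approximate nonlinear equation and then identify its solution. For matrices with independent blocks this becomes a matrix equation, which Girko \cite{Girko} obtained under a Lindeberg-type condition well before \cite{YBH}. The moment proof under Lindeberg's condition \cite{Chin} needs truncation and an enumeration of walks. Chatterjee's replacement argument for real entries \cite{Chatterjee} avoids preliminary truncation, but it expands the resolvent to third order and takes the Gaussian case as known. Its operator-valued version by Banna and C\'ebron \cite{BC} also passes through a Gaussian model.
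\end{remark}

\begin{remark}[Sources of the ingredients]
Contraction for large $\Im z$ is a familiar way to prove uniqueness and stability for resolvent equations. The closest instance that we know is the $L^1$ contraction used by Bordenave and Lelarge \cite[Section 4.1]{BL} for a distributional recursion on trees. Measuring each diagonal resolvent entry against $s$ is standard in proofs of local laws, such as \cite{EKYY}. The use of a rank bound with bounded differences is taken from \cite{GL,BCC}, and the law of large numbers in Section \ref{sec:rows} is classical. What we add is the arrangement: the contraction is applied directly to the finite matrix, where it replaces both the derivation of a limiting equation and its analysis.
\end{remark}

Section 2 contains a deterministic lemma, and Section 3 deduces Theorem \ref{th1} from it. The three textbook facts that we quote are stated in Section 4.

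\section{The main tool}

The Stieltjes transform of a distribution function $K$ is $s_K(z)=\int(x-z)^{-1}\,dK(x)$, for $\Im z>0$. Fix $z$ with $\Im z\ge2$ and put $s=s_F(z)$. By Lemma \ref{lem:sc},
\begin{equation}\label{eq:s}
-zs=1+s^2 .
\end{equation}
Since $|x-z|\ge2$ for real $x$, we also have
\begin{equation}\label{eq:half}
|s|\le\tfrac12,\qquad \|(H-zI)^{-1}\|\le\tfrac12\quad\text{for every Hermitian }H.
\end{equation}
From now on, double subscripts on a $2n\times2n$ matrix refer to its $2\times2$ blocks.

\begin{definition}
For a $2n\times2n$ Hermitian matrix $H$ with resolvent $G=(H-zI_{2n})^{-1}$, let
\[
\Delta(H)=\frac1n\sum_{k=1}^n\|G_{kk}-sI_2\| .
\]
Let $H^{(k)}$ denote $H$ with its $k$-th block row and column replaced by zeros.
\end{definition}

By \eqref{eq:half} we have $\Delta(H)\le1$. Moreover,
\begin{equation}\label{eq:dom}
|s_{F^H}(z)-s|=\Big|\frac1{2n}\sum_{k=1}^n\tr(G_{kk}-sI_2)\Big|\le\Delta(H).
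\end{equation}

\begin{lemma}\label{lem:main}
Let $\Im z\ge2$, let $H=(h_{jl})$ be a $2n\times 2n$ Hermitian matrix with resolvent $G$, and let $1\le k\le n$.
\begin{enumerate}
\item If a Hermitian matrix $H'$ agrees with $H$ outside the $k$-th block row and column, then $|\Delta(H)-\Delta(H')|\le4/n$.
\item Let $R=(H^{(k)}-zI_{2n})^{-1}$ and $Q_k=\sum_{j,l\ne k}h_{kj}R_{jl}h_{lk}$. Then
\[
4\,\|G_{kk}-sI_2\|\le\|Q_k-sI_2\|+\|h_{kk}\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1).} Let $G'$ be the resolvent of $H'$. The matrix $G-G'=G(H'-H)G'$ has rank at most $4$, and its norm is at most $1$ by \eqref{eq:half}. By the singular value decomposition it is a sum of at most four matrices $ab^*$, with $a,b\in\mathbb C^{2n}$ of length at most $1$. Cut $a$ and $b$ into pieces $a_j,b_j\in\mathbb C^2$. The Cauchy--Schwarz inequality gives
\[
\sum_j\|(ab^*)_{jj}\|=\sum_j\|a_j\|\,\|b_j\|\le1 .
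\]
Hence $\sum_j\|G_{jj}-G'_{jj}\|\le4$, and (1) follows.

\textbf{Proof of (2).} The matrix $(R_{jl})_{j,l\ne k}$ is the inverse of $H-zI_{2n}$ with its $k$-th block row and column deleted. So the blocks $(j,k)$, $j\ne k$, of the identity $(H-zI_{2n})G=I_{2n}$ give $G_{jk}=-\sum_{l\ne k}R_{jl}h_{lk}G_{kk}$. Inserting this in the block $(k,k)$, we get the Schur complement formula
\[
(h_{kk}-zI_2-Q_k)\,G_{kk}=I_2 .
\]
Multiply by $s$ and use \eqref{eq:s}. The result is
\[
G_{kk}-sI_2=s\,(Q_k-sI_2-h_{kk})\,G_{kk},
\]
and $|s|\,\|G_{kk}\|\le1/4$ by \eqref{eq:half}.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Write $W=W_n=(w_{jk})$, so that $\E\|w_{jk}\|^2=1/n$ for $j\ne k$. In view of \eqref{eq:dom}, our aim is to show that $\Delta(W)\to0$ almost surely.

\subsection{The lengths of the rows}\label{sec:rows}
Put
\[
r_k=\sum_{j\ne k}\|w_{kj}\|^2,\qquad \rho_n=\frac1n\sum_{k=1}^n\E|r_k-1| .
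\]
Given $\eta>0$, write $r_k=r_k'+r_k''$, where $r_k'$ collects the terms with $\|w_{kj}\|<\eta$. By independence,
\[
{\rm Var}(r_k')\le\sum_{j\ne k}\E\|w_{kj}\|^4\,\mathbf 1(\|w_{kj}\|<\eta)\le\eta^2 .
\]
Also $\E|r_k''-\E r_k''|\le2\E r_k''$ and $\E r_k=1-1/n$. Therefore $\rho_n\le\eta+2L_n(\eta)+1/n$. As $\eta$ is arbitrary, (iii) gives $\rho_n\to0$.

\subsection{Convergence of $\Delta(W)$}
We treat the mean first and the fluctuation second.

\medskip
\textbf{Step 1: The mean.} Fix $k$, and take $R$ and $Q_k$ as in Lemma \ref{lem:main} with $H=W$. The matrix $R$ and the entries $w_{kj}$, $j\ne k$, are mutually independent. In the sums below, $j$ and $l$ omit the value $k$. By \eqref{eq:quat},
\begin{equation}\label{eq:split}
Q_k-sI_2=\underbrace{\sum_{j}w_{kj}(R_{jj}-sI_2)w_{jk}}_{D_k}
+\underbrace{\sum_{j\ne l}w_{kj}R_{jl}w_{lk}}_{Z_k}+\,s(r_k-1)I_2 .
\end{equation}
For $D_k$, the triangle inequality, independence and Lemma \ref{lem:main}(1) give
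\begin{equation}\label{eq:D}
\E\|D_k\|\le\frac1n\sum_{j}\E\|R_{jj}-sI_2\|\le\E\Delta(W^{(k)})\le\E\Delta(W)+\frac4n .
\end{equation}

For $Z_k$, let $T_{jl}=w_{kj}R_{jl}w_{lk}$, $j\ne l$. By independence, $\E\|T_{jl}\|_2^2\le n^{-2}\E\|R_{jl}\|_2^2$. If $\{j,l\}\ne\{j',l'\}$, some index $p$ occurs exactly once among $j,l,j',l'$. Then $\tr(T_{jl}T_{j'l'}^*)$ is real-linear in $w_{kp}$, which is centered and independent of the other factors, so $\E\tr(T_{jl}T_{j'l'}^*)=0$. Thus the terms with $j<l$ are orthogonal, and so are those with $j>l$. Since $\|R\|_2^2\le2n\|R\|^2\le n/2$, we obtain
\begin{equation}\label{eq:Z}
(\E\|Z_k\|)^2\le\E\|Z_k\|_2^2\le2\sum_{j\ne l}\E\|T_{jl}\|_2^2\le\frac2{n^2}\E\|R\|_2^2\le\frac1n .
\end{equation}

Finally, $\E\|w_{kk}\|\le\sqrt{M/n}$ by (ii). Insert this and \eqref{eq:split}--\eqref{eq:Z} into Lemma \ref{lem:main}(2), and average over $k$:
\begin{equation}\label{eq:key}
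4\,\E\Delta(W)\le\E\Delta(W)+\frac4n+\frac{1+\sqrt M}{\sqrt n}+\frac{\rho_n}2 .
\end{equation}
Since $\E\Delta(W)$ is finite and $\rho_n\to0$, it follows that $\E\Delta(W)\to0$.

\medskip
\textbf{Step 2: Almost sure convergence.} The matrix $W$ is determined by the $n$ independent vectors $Y_k=(w_{1k},\dots,w_{kk})$. A change in $Y_k$ affects only the $k$-th block row and column, so by Lemma \ref{lem:main}(1) it moves $\Delta(W)$ by at most $4/n$. Lemma \ref{lem:mcd} gives
\[
\Prob\big(\Delta(W)\ge\E\Delta(W)+t\big)\le e^{-nt^2/8},\qquad t>0 .
\]
By Step 1 and the Borel--Cantelli lemma, $\Delta(W_n)\to0$ almost surely, for each fixed $z$ with $\Im z\ge2$. Hence, by \eqref{eq:dom}, there is an event of probability one on which $s_{F^{W_n}}(z)\to s_F(z)$ at all the points $z=(2+1/m)i$, $m=1,2,\dots$. These points accumulate at $2i$, so on this event $F^{W_n}\to F$ weakly by Lemma \ref{lem:cont}. This proves Theorem \ref{th1}. \qed

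\begin{remark}
The only property of quaternions that entered is \eqref{eq:quat}. The same proof therefore applies, under independence and (i)--(iii), to Hermitian matrices with $d\times d$ blocks, $d$ fixed, whose off-diagonal blocks are scalar multiples of unitary matrices. Only constants change: $4/n$ becomes $2d/n$, and the last bound in \eqref{eq:Z} becomes $d/(2n)$. Taking $d=1$ gives the real and complex cases.
\end{remark}

\section{Appendix}

These are the standard results quoted above. None of them concerns random matrices.

\begin{lemma}[Lemma 2.11 in \cite{BS}]\label{lem:sc}
For $\Im z>0$, the Stieltjes transform of the semicircular law is $s_F(z)=\frac12(-z+\sqrt{z^2-4})$, where the square root has positive imaginary part. In particular, $s_F(z)^2+zs_F(z)+1=0$.
\end{lemma}

\begin{lemma}[Bounded differences inequality \cite{McD}]\label{lem:mcd}
Let $Y_1,\dots,Y_n$ be independent random vectors. Let $g$ be a real measurable function whose value changes by at most $c$ when any one of its $n$ arguments is changed, and put $V=g(Y_1,\dots,Y_n)$. Then for $t>0$,
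\[
\Prob(V\ge\E V+t)\le\exp\big(-2t^2/(nc^2)\big).
\]
\end{lemma}

\begin{lemma}[Continuity theorem; see \cite{GH} and Appendix B of \cite{BS}]\label{lem:cont}
Let $K,K_1,K_2,\dots$ be probability distribution functions on $\mathbb R$. If $s_{K_n}(z)\to s_K(z)$ for all $z$ in a subset of the open upper half-plane that has an accumulation point in that half-plane, then $K_n\to K$ weakly.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, New York, 2010.

\bibitem{BC} M. Banna and G. C\'ebron, \emph{Operator-valued matrices with free or exchangeable entries}, arXiv:1811.05373.

\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"{\i}, \emph{Spectrum of non-Hermitian heavy tailed random matrices}, Comm. Math. Phys. \textbf{307} (2011), 513--560.

\bibitem{BL} C. Bordenave and M. Lelarge, \emph{Resolvent of large random graphs}, arXiv:0801.0155.

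\bibitem{Chatterjee} S. Chatterjee, \emph{A simple invariance theorem}, arXiv:math/0508213.

\bibitem{Chin} W. Chin, \emph{An exposition on Wigner's semicircular law}, arXiv:1907.12170.

\bibitem{EKYY} L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, \emph{The local semicircle law for a general class of random matrices}, arXiv:1212.0164.

\bibitem{FK} M. Fleermann and W. Kirsch, \emph{Proof methods in random matrix theory}, arXiv:2203.02551.

\bibitem{GH} J. S. Geronimo and T. P. Hill, \emph{Necessary and sufficient condition that the limit of Stieltjes transforms is a Stieltjes transform}, J. Approx. Theory \textbf{121} (2003), 54--60.

\bibitem{Girko} V. L. Girko, \emph{A matrix equation for resolvents of random matrices with independent blocks}, Teor. Veroyatnost. i Primenen. \textbf{40} (1995), no. 4, 741--753.

\bibitem{GL} A. Guntuboyina and H. Leeb, \emph{Concentration of the spectral measure of large Wishart matrices with dependent entries}, Electron. Commun. Probab. \textbf{14} (2009), 334--342.

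\bibitem{KKP} A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, \emph{Asymptotic properties of large random matrices with independent entries}, J. Math. Phys. \textbf{37} (1996), 5033--5060.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in: Surveys in Combinatorics, London Math. Soc. Lecture Note Ser. 141, Cambridge Univ. Press, 1989, 148--188.

\bibitem{Pastur} L. A. Pastur, \emph{Spectra of random self adjoint operators}, Russian Math. Surveys \textbf{28} (1973), no. 1, 1--67.

\bibitem{Wigner} E. P. Wigner, \emph{On the distribution of the roots of certain symmetric matrices}, Ann. of Math. (2) \textbf{67} (1958), 325--327.

\bibitem{YBH} Y. Yin, Z. D. Bai and J. Hu, \emph{On the semicircular law of large dimensional random quaternion matrices}, arXiv:1309.6937.

\bibitem{Zhang} F. Zhang, \emph{Quaternions and matrices of quaternions}, Linear Algebra Appl. \textbf{251} (1997), 21--57.

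\end{thebibliography}

\end{document}
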